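\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The phase transition of low-rank matrix recovery from 3-designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many rank-one measurements from a complex projective 3-design are needed to recover a Hermitian $n\times n$ matrix of rank $r\to\infty$ by nuclear norm minimization. For every 3-design and all but a vanishing fraction of the matrices with a given spectrum, stable recovery has a sharp threshold, equal to that of Gaussian measurements with the same second moments. The threshold is explicit and equals $(6+o(1))rn$ when $r=o(n)$. Above it, noiseless recovery is exact. The matrices covered are described by a third-moment condition. This condition cannot be dropped: random stabilizer states recover a positive semidefinite matrix whose range is a stabilizer code from $(2+o(1))rn$ measurements.
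\end{abstract}
\maketitle

\section{Introduction}

Let $\cH_n$ be the space of Hermitian $n\times n$ matrices. We wish to reconstruct a matrix $X\in\cH_n$ of rank $r$ from data
\[
b=\cA(X)+e,\qquad \cA(Z)=\big(\tr(A_jZ)\big)_{j=1}^m,\qquad \|e\|_{\ell_2}\le\eta,
\]
by solving
\begin{equation}\label{eq:nnm}
\min_{Z\in\cH_n}\|Z\|_*\quad\text{subject to}\quad\|\cA(Z)-b\|_{\ell_2}\le\eta .
\end{equation}
For Gaussian $A_j$ this program has a phase transition. It passes from failure to success as $m$ crosses the statistical dimension of the descent cone of the nuclear norm at $X$ \cite{CRPW,ALMT}. In phase retrieval and quantum tomography the $A_j$ have rank one, and one would like to draw them from a small structured set. Gross, Krahmer and Kueng \cite{GKK} proposed designs for this purpose.

\begin{definition}
The law of a random unit vector $w\in\C^n$ is a complex projective $t$-design if $\E(ww^*)^{\otimes t}$ is the same as for the uniform distribution on the sphere.
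\end{definition}

Throughout, $A_1,\dots,A_m$ are independent copies of $A=\sqrt{n(n+1)}\,ww^*$. A 2-design may need order $n^2$ measurements already for $r=1$ \cite{GKK}. For 4-designs, $O(rn\log n)$ measurements recover all matrices of rank $r$ \cite{KRT,KKRT}, and Huang and Li \cite{HL} removed the logarithm. The intermediate case $t=3$ contains the main explicit example, the stabilizer states \cite{KG}. Extending a result for Clifford orbits \cite{KZG}, Gilles \cite{Gi} proved that $O(r^3n\log n)$ measurements from any 3-design suffice, and conjectured that the dependence on $r$ is linear.

Behind these bounds lies the question of how many measurements are lost by derandomizing. The aim of this paper is to answer it to first order. For a fixed typical matrix of growing rank, a 3-design loses nothing: its phase transition is the Gaussian one.

\section{Main results}

We let $n\to\infty$. The design, the matrix $X$ and the number $m$ depend on $n$, and we assume $r<n$ and $r\to\infty$, at any rate. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

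Let $P_+$ and $P_-$ project onto the positive and negative spectral subspaces of $X$, and let $r_\pm$ be their ranks. Define
\begin{align*}
\delta(X)&=r(2n-r)+\phi(r_+)+\phi(r_-),\\
\phi(k)&=(n-r)\min_{0\le a\le2}\big\{ka^2+(n-r)J(a)\big\},\qquad
J(a)=\int_{-2}^2(t-a)_+^2\frac{\sqrt{4-t^2}}{2\pi}\,dt .
\end{align*}
Taking $a=2$ and $a=0$ shows $rn\le\delta(X)\le\min\{6rn,n^2\}$. Since $J(a)>0$ for $a<2$,
\[
\delta(X)=(6+o(1))\,rn\qquad\text{if }r=o(n).
\]
Up to $o(rn)$, $\delta(X)$ is the threshold for centred Gaussian matrices with the same second moments as $A$; see Lemma~\ref{lem:width}. These moments define a norm and its dual norm,
\[
|Z|^2:=\E\tr(AZ)^2=\|Z\|_F^2+(\tr Z)^2,\qquad |Y|_\circ^2:=\|Y\|_F^2-\frac{(\tr Y)^2}{n+1}.
\]

\begin{theorem}\label{th:main}
Let $w$ be drawn from a 3-design, fix $0<\eps<1/2$, and assume
\begin{equation}\label{eq:L}
\E\,|\tr(AP_\pm)-r_\pm|^3=o(r^2).
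\end{equation}
\begin{enumerate}
\item[(a)] Let $m\ge(1+\eps)\delta(X)$. Then w.h.p.\ $X$ is the unique solution of \eqref{eq:nnm} with $b=\cA(X)$ and $\eta=0$. Moreover, for every $\gamma>0$ and every deterministic $E\in\cH_n$, the following holds with probability at least $1-\gamma-o(1)$. Whenever $X'\in\cH_n$ and $\|b-\cA(X')\|_{\ell_2}\le\eta$, every solution $X^\#$ satisfies
\[
|\tr(E(X'-X^\#))|\le C(\eps,\gamma)\,|E|_\circ\Big(\frac{\|X'-X\|_*}{\sqrt r}+\frac{\eta}{\sqrt{rn}}\Big).
\]
\item[(b)] Let $\eps\delta(X)\le m\le(1-\eps)\delta(X)$. There is a deterministic $E\ne0$ such that for every fixed $K$ the following holds w.h.p. For $b=\cA(X)$ and all sufficiently small $\eta>0$, every solution satisfies
\[
\tr(E(X-X^\#))\ge K|E|_\circ\frac{\eta}{\sqrt{rn}}\qquad\text{and}\qquad\|X-X^\#\|_F\ge K\frac{\eta}{\sqrt{rn}} .
\]
\item[(c)] In (b), assume also that $\min\{r_+,r_-\}\ge\eps r$ and that $rn\log n\,(\E|w^*w'|^8)^{1/2}\to0$, where $w'$ is an independent copy of $w$. Then w.h.p.\ $X$ does not solve \eqref{eq:nnm} with $b=\cA(X)$ and $\eta=0$.
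\end{enumerate}
\end{theorem}

We first comment on the hypotheses. The third-moment estimate of Gilles shows that the left side of \eqref{eq:L} is always $O(r^2)$, so \eqref{eq:L} only asks that this estimate is not saturated. For $w$ uniform on the sphere, the corresponding fourth moment is $O(r^2)$, and hence the third is $O(r^{3/2})$. Thus every $X$ satisfies \eqref{eq:L} for a 4-design. For any 3-design and Haar distributed $U$, Fubini's theorem and Markov's inequality show that $UXU^*$ satisfies \eqref{eq:L}, with bound $r^{7/4}$, with probability $1-O(r^{-1/4})$.

The last hypothesis of (c) holds for every 3-design if $r=o(\sqrt n/\log n)$, since $\E|w^*w'|^6\le6n^{-3}$. For stabilizer states $\E|w^*w'|^8=O(n^{-4})$ \cite{KG}, and $r=o(n/\log n)$ is enough. In particular, no 3-design improves on the constant $6$ in (a), even without noise.

Universality of Gaussian thresholds is known for measurement matrices with independent entries \cite{OT}. Abbasi, Salehi and Hassibi \cite{ASH} treat rank-one measurements whose vectors have independent sub-Gaussian coordinates. Related results concern Bayesian matrix sensing \cite{XMZK} and ellipsoid fitting \cite{BM,KS,MW}. These works use higher moment bounds or a central limit theorem for $\tr(AZ)$. A 3-design provides neither: for $Z$ of rank $r$, the variable $\tr(AZ)$ can vanish outside an event of probability about $1/r$. In fact, universality is false for 3-designs without \eqref{eq:L}.

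\begin{theorem}\label{th:stab}
Let $n$ be a power of two and let $w$ be a uniformly random stabilizer state. Let $X\succeq0$ have as its range a stabilizer code of dimension $r$, where $r\to\infty$ and $r=o(n)$. Then, for fixed $0<\eps<1/2$, the conclusions of Theorem~\ref{th:main}(a) hold as soon as $m\ge(2+\eps)rn$.
\end{theorem}

To first order, $2rn$ is the number of degrees of freedom of $X$, and one third of the Gaussian threshold.

\begin{remark}
Theorem~\ref{th:main}(a) fails for 2-designs, even for typical $X$. Draw $m=\lceil1.2n^2\rceil$ vectors from a complete set of mutually unbiased bases. W.h.p.\ fewer than $0.75n^2$ of them are distinct. If $X\succeq0$ and $r\ge0.9n$, then $\ker\cA$ contains a nonzero $Z=P_+ZP_+$. For small $t$, one of $X\pm tZ$ has nuclear norm at most $\|X\|_*$.
\end{remark}

\begin{remark}
Unlike the guarantee in \cite{Gi}, Theorem~\ref{th:main} concerns a fixed $X$, and its stability bound concerns a fixed observable $E$. Outside case (c) we prove instability below the threshold, not failure of noiseless recovery. We do not treat bounded rank.
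\end{remark}

\section{Proofs}

The proof of Theorem~\ref{th:main} has three ingredients.

First, a 3-design controls the variance of quadratic forms in $A$, although this is a fourth-moment quantity. The bound loses a factor $n$, which is affordable because $m/n\to\infty$.

Second, we compare a constrained least squares problem with its Gaussian counterpart. Like Koehler and Sohn \cite{KS}, we use Lindeberg replacement with a self-concordant barrier. The new point is a cubic penalty that keeps the minimizer away from heavy-tailed directions and is then removed by convexity.

Third, we turn the resulting approximate dual certificate into an exact one, using a small number of fresh measurements. This step draws on the golfing scheme \cite{Gr} and the barrier method \cite{BSS}.

We write $\ip YZ=\tr(YZ)$ and $\delta=\delta(X)$, and $\|\cdot\|_\infty$ is the operator norm. Put
\[
S=P_+-P_-,\qquad P_0=I-P_+-P_-,\qquad r_0=n-r,\qquad Z_\perp=P_0ZP_0 .
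\]
The space $T=\{Z:Z_\perp=0\}$ has dimension $d=r(2n-r)$ and consists of matrices of rank at most $2r$. Hence
\begin{equation}\label{eq:nuc}
\|Z\|_*\le\sqrt{2r}\,\|Z\|_F+\|Z_\perp\|_* .
\end{equation}
Let $h_\tau(Z)=\ip SZ+\tau\|Z_\perp\|_*$. The nuclear norm has directional derivative $h_1$ at $X$, and its subdifferential there is $\partial=\{S+W:W=W_\perp,\ \|W\|_\infty\le1\}$.

Fix a basis of $\cH_n$ that is orthonormal for $|\cdot|$, and let $x\in\R^{n^2}$ list the values of $\ip A\cdot$ on it. Then $\E xx^T=I$. The Gaussian counterpart of $A$ is $G=G_0+g_0I$, where $G_0$ is standard Gaussian in $(\cH_n,\|\cdot\|_F)$ and $g_0$ is an independent standard normal variable. Its coordinate vector is standard Gaussian. We write $\cG$ for the measurement operator built from independent copies of $G$.

We also use Tikhomirov's covariance estimate \cite{Ti}. Let $a\in\C^n$ satisfy $\E aa^*=I$, $\|a\|_{\ell_2}^2=n$ and $\E|a^*z|^6\le L$ for all unit vectors $z$. Then $k\ge4n$ independent copies satisfy
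\begin{equation}\label{eq:cov}
\Big\|\frac1k\sum_{j\le k}a_ja_j^*-I\Big\|_\infty\le C(L)\sqrt{n/k}
\end{equation}
with probability at least $1-1/n$. The complex case follows from the real one after multiplying $a$ by a random phase. The estimate applies to $a=\sqrt n\,w$ with $L=6$.

\subsection{Proof of Theorem \ref{th:main}}

The first bound in the next lemma is due to Gilles \cite{Gi}.

\begin{lemma}\label{lem:mom}
For all $Z\in\cH_n$ and all real symmetric matrices $B$ of size $n^2$,
\[
\E|\ip AZ|^3\le5|Z|^2\|Z\|_*,\qquad \Var(x^TBx)\le24n\|B\|_F^2 .
\]
\end{lemma}

\begin{proof}
With $\hat Z=(Z^2)^{1/2}$, the design property gives
\begin{align*}
\E|\ip AZ|^3&\le\E\ip AZ^2\ip A{\hat Z}\\
&\le(\tr Z)^2\tr\hat Z+2\tr Z\tr(Z\hat Z)+\tr(Z^2)\tr\hat Z+2\tr(\hat Z^3)\le5|Z|^2\|Z\|_* .
\end{align*}

For the second bound it suffices, by duality, to show $\|\E\,g\,xx^T\|_F^2\le24n$ for every real function $g=g(w)$ with $\E g=0$ and $\E g^2=1$. Put
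\[
M=\E\,g\,ww^*,\qquad N=\E\,g\,(ww^*)^{\otimes2}.
\]
Two copies of $x$ satisfy $x^Tx'=n(n+1)|w^*w'|^2-n$. Therefore
\[
\|\E\,g\,xx^T\|_F^2=n^2(n+1)^2\|N\|_F^2-2n^2(n+1)\|M\|_F^2\le4n^4\|N\|_F^2 .
\]
Since $\tr M=0$, we have $\|M\|_F^2=\E\,g\,w^*Mw\le\|w^*Mw\|_{L^2}\le\|M\|_F/n$. It follows that $\|w^*Mw\|_{L^2}\le n^{-2}$.

Now consider the vector $u=(w^*\otimes I)N(w\otimes w)\in\C^n$. Its squared length has degree three in $ww^*$, so the design property applies to it. The matrix $N$ is supported on the symmetric subspace and has partial trace $M$. Summing over permutations gives
\[
\E\|u\|_{\ell_2}^2=\frac{2\|N\|_F^2+4\|M\|_F^2}{n(n+1)(n+2)},\qquad
\E\,w^*Mu=\frac{2\|M\|_F^2}{n(n+1)},\qquad
\E\|Mw\|_{\ell_2}^2=\frac{\|M\|_F^2}n .
\]
Consequently
\[
\E\Big\|u-\frac{2Mw}{n+1}\Big\|_{\ell_2}^2=\frac{2\|N\|_F^2+4\|M\|_F^2}{n(n+1)(n+2)}-\frac{4\|M\|_F^2}{n(n+1)^2}\le\frac{2\|N\|_F^2}{n^3}.
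\]
We obtain
\[
\|N\|_F^2=\E\,g\,w^*u\le\|w^*u\|_{L^2}\le\sqrt2\,n^{-3/2}\|N\|_F+2n^{-3},
\]
and so $\|N\|_F^2\le6n^{-3}$.
\end{proof}

The cubic penalty is
\[
\Pi(Z)=r^{-1/2}\,\E|\ip AZ|^3 .
\]
Let $\mathbb U$ be the group of unitaries commuting with $P_+$ and $P_-$, with its Haar measure. The next lemma is the only place where \eqref{eq:L} is used.

\begin{lemma}\label{lem:inv}
If \eqref{eq:L} holds, then $\sup_{|Z|\le1}\int_{\mathbb U}\Pi(UZU^*)\,dU\to0$.
\end{lemma}

\begin{proof}
Let $i,j$ range over those indices in $\{+,-,0\}$ with $r_i>0$. Put $\xi_i=\ip A{P_i-\frac{r_i}nI}$. Lemma~\ref{lem:mom} gives $\|\xi_i\|_{L^3}\le Cr_i^{2/3}$. By \eqref{eq:L} and $\sum_i\xi_i=0$, also $\|\xi_i\|_{L^3}=o(r^{2/3})$.

Write $Z=\sum_i\alpha_iP_i+Z'$ with $\tr(P_iZ')=0$. Then $|\alpha_i|\le r_i^{-1/2}$ and $\|Z'\|_F\le1$. The first part is fixed by $\mathbb U$, and its inner product with $A$ is $\sqrt{1+1/n}\,\tr Z+\sum_i\alpha_i\xi_i$. Here $|\tr Z|\le1$ and
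\[
\|\alpha_i\xi_i\|_{L^3}\le r_i^{-1/2}\big(Cr_i^{2/3}\big)^{3/4}\|\xi_i\|_{L^3}^{1/4}=o(r^{1/6}).
\]

For fixed $A$, the variable $\ip A{UZ'U^*}$ has the law of $\sum_{i,j}\sqrt{s_is_j}\,v_i^*Z'v_j$. Here $s_i=\ip A{P_i}/r_i$, and the $v_i$ are independent and uniform on the spheres of radius $\sqrt{r_i}$ in the ranges of the $P_i$. Replacing the $v_i$ by standard Gaussian vectors can only increase $\E|v_i^*Z'v_j|^4$. It produces a centred Gaussian chaos of variance at most one, so this moment is bounded. Since $\|s_i\|_{L^3}\le C$, the third absolute moment of $\ip A{UZ'U^*}$ over $(A,U)$ is bounded as well.
\end{proof}

For $\tau\in[1/2,1]$ and $s\ge0$, both of which may depend on $n$, define
\[
\cZ(\tau,s)=\{Z:|Z|\le1,\ h_\tau(Z)\le-s\},\qquad
\sigma(\cA)=\min_{Z\in\cZ(\tau,s)}\frac1m\|\cA(Z)\|_{\ell_2}^2 .
\]

\begin{proposition}\label{prop:comp}
Assume \eqref{eq:L} and $m\ge\eps rn$, and suppose that some $Z$ satisfies both constraints of $\cZ=\cZ(\tau,s)$ strictly. Then $\sigma(\cA)-\sigma(\cG)\to0$ in probability.
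\end{proposition}

\begin{proof}
Deleting the $j$-th term lowers $\sigma(\cA)$ by at most $\ip{A_j}{Z_j}^2/m$, where $Z_j\in\cZ$ is independent of $A_j$. The Efron--Stein inequality and Lemma~\ref{lem:mom} give $\Var\sigma(\cA)\le(1+24n)/m\to0$, and likewise for $\cG$. It remains to compare expectations. By \eqref{eq:nuc}, $\|Z\|_*\le4\sqrt r$ on $\cZ$, so $\Pi\le20$ there.

\emph{Step 1: smoothing.} On the interior of $\cZ$ let
\begin{align*}
\beta(Z)=\beta_0-\log(1-|Z|^2)+\min_V\big\{&-\log\det(V+Z_\perp)-\log\det(V-Z_\perp)\\
&-\log\big(-s-\ip SZ-\tau\tr V\big)\big\}.
\end{align*}
Here $V$ ranges over the Hermitian operators on $\ker X$ for which $V\pm Z_\perp\succ0$ and the last argument is positive. We choose the constant $\beta_0$ so that $\min\beta=0$.

Partial minimization preserves self-concordance, so $\beta$ is self-concordant \cite{NN}. We use this in the following form: if $\nabla^2\beta(Z)[\Delta,\Delta]\le t^2<1$, then $Z+\Delta$ is in the domain and
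\[
(1-t)^2\nabla^2\beta(Z)\preceq\nabla^2\beta(Z+\Delta)\preceq(1-t)^{-2}\nabla^2\beta(Z).
\]
The minimizer $Z_0$ of $\beta$ is fixed by $\mathbb U$, so $\Pi(Z_0)=o(1)$ by Lemma~\ref{lem:inv}. The formula for $\beta$ also gives
\begin{equation}\label{eq:bar}
\beta\big((1-\theta)Z+\theta Z_0\big)\le2n\log(1/\theta)\qquad(Z\in\cZ,\ 0<\theta<1).
\end{equation}

Fix $0<\lambda<1$ and $K\ge0$. For measurement matrices $Y_j$, let $F_K$ be the minimum of
\[
f(Z)=\frac1m\sum_j\ip{Y_j}Z^2+\lambda|Z|^2+\frac\lambda n\beta(Z)+K\,\Pi(Z).
\]
Convexity and \eqref{eq:bar} with $\theta=\lambda$ show, for both $\cA$ and $\cG$, that
\[
0\le\E F_0-\E\sigma\le2\lambda+2\lambda\log(1/\lambda).
\]
It therefore suffices to prove $\E F_0(\cA)-\E F_0(\cG)\to0$ for each fixed $\lambda$. Below, $C_\lambda$ depends only on $\lambda$ and $\eps$.

\emph{Step 2: replacement.} Fix $K\ge1$. Build $f$ from $m-1$ independent matrices, each distributed as $A$ or as $G$. Let $Z$ be its minimizer and $H\succeq2\lambda I$ its Hessian at $Z$. Since $K\Pi(Z)\le f(Z_0)$, we have $\E\Pi(Z)\le3/K$ for large $n$.

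For a direction $\Delta$ put $t^2=\frac n\lambda H[\Delta,\Delta]$. Then $\nabla^2\beta(Z)[\Delta,\Delta]\le t^2$ and $|\Delta|\le t/\sqrt n$. By H\"older's inequality and Lemma~\ref{lem:mom}, $\nabla^2\Pi$ is $30\sqrt{n/r}$-Lipschitz. Between $Z$ and $Z+\Delta$, the Hessian of $K\Pi$ thus changes by at most $30Kt/\sqrt r$, which is at most $\lambda t$ for large $n$. With self-concordance this gives
\begin{equation}\label{eq:quad}
f(Z+\Delta)-f(Z)=\tfrac12H[\Delta,\Delta]\,(1+O(t))\qquad(t\le1/2),
\end{equation}
with an absolute implied constant.

Now add a measurement $A$, and let $D$ be the increase of the minimum. Put $u=\ip AZ$, $B=2H^{-1}$ and $\theta=|u|\sqrt{n/(\lambda m)}$. For the quadratic model in \eqref{eq:quad}, the increase is $u^2/(m+x^TBx)$. Both increases lie in $[0,u^2/m]$. If $\theta$ is below a small absolute constant, then \eqref{eq:quad} and convexity show that both new minimizers have $t\le2\theta$. So for every value of $\theta$,
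\[
\Big|D-\frac{u^2}{m+x^TBx}\Big|\le C\theta\,\frac{u^2}m .
\]
Taking the expectation over $A$ alone, we have $\E_A\theta u^2\le C_\lambda\Pi(Z)$.

Replacing $x^TBx$ by $\tr B$ costs at most $\zeta u^2/m$, where
\[
\zeta=\min\Big\{1,\frac{|x^TBx-\tr B|}{m+\tr B}\Big\}.
\]
Since $0\preceq B\preceq\lambda^{-1}I$, Lemma~\ref{lem:mom} gives
\[
\E_A\zeta^3\le\frac{24n\tr B}{\lambda(m+\tr B)^2}\le\frac{6n}{\lambda m}\le\frac{C_\lambda}r .
\]
By H\"older's inequality, $\E_A\zeta u^2\le(\sqrt r\,\Pi(Z))^{2/3}(C_\lambda/r)^{1/3}$. Altogether,
\[
\Big|\E_AD-\frac{|Z|^2}{m+\tr B}\Big|\le\frac{C_\lambda}m\,\Pi(Z)^{2/3}.
\]
The same computation applies if we add $G$, with $2/\sqrt r$ in place of $\Pi(Z)$. Exchanging the $m$ measurements one at a time yields
\[
|\E F_K(\cA)-\E F_K(\cG)|\le C_\lambda K^{-2/3}+o(1).
\]

\emph{Step 3: removing the penalty.} The minimizer for $F_0(\cG)$ has a $\mathbb U$-invariant law. Lemma~\ref{lem:inv} therefore gives $\E F_K(\cG)=\E F_0(\cG)+o(1)$, and so
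\begin{equation}\label{eq:pen}
|\E F_K(\cA)-\E F_0(\cG)|\le C_\lambda K^{-2/3}+o(1).
\end{equation}
As $F_0\le F_K$, this proves $\limsup(\E F_0(\cA)-\E F_0(\cG))\le0$.

For the converse, let $Z'$ and $Z''$ be the minimizers for $F_0(\cA)$ and $F_{4K}(\cA)$. Since $\Pi^{1/3}$ is a norm, for $0<\theta\le1$ we have
\[
\Pi\big((1-\theta)Z''+\theta Z'\big)\le4(1-\theta)\Pi(Z'')+80\theta^3 .
\]
The other terms of $f$ are convex, so
\[
F_K(\cA)\le(1-\theta)F_{4K}(\cA)+\theta F_0(\cA)+80K\theta^3 .
\]
Take expectations, apply \eqref{eq:pen} to $K$ and $4K$, and choose $\theta=K^{-5/9}$. This gives
\[
\E F_0(\cG)-\E F_0(\cA)\le C_\lambda K^{-1/9}+o(1).
\]
Since $K$ is arbitrary, the proof is complete.
\end{proof}

The next proposition will remove the error from an approximate certificate. Let $\cA_1$ consist of the first $m_1$ measurements, where
\begin{equation}\label{eq:split}
(1+\eps/4)\,d\le m_1\le8rn,\qquad m\ge m_1+\eps rn/4 .
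\end{equation}

\begin{proposition}\label{prop:exact}
Assume \eqref{eq:split}. W.h.p.\ $\cA_1$ is injective on $T$ and has the following property. For every $E\in\cH_n$ and $\gamma>0$, with probability at least $1-\gamma$ over the remaining measurements,
\[
E=\cA^*y+W,\qquad\|y\|_{\ell_2}\le\frac{C|E|_\circ}{\sqrt{rn}},\qquad W=W_\perp,\qquad\|W\|_\infty\le\frac{C|E|_\circ}{\sqrt r}
\]
for some $y$ and $W$. Here $C=C(\eps,\gamma)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:edge} to the coordinates of $\ip A\cdot$ in an orthonormal basis of $(T,|\cdot|)$. By Lemma~\ref{lem:mom} we may take $\nu=24n$ and $\kappa=50r$. Together with \eqref{eq:cov}, this shows that w.h.p.
\begin{equation}\label{eq:good}
\|\cA_1(Z)\|_{\ell_2}^2\ge c\,rn|Z|^2\quad(Z\in T),\qquad\sum_{j\le m_1}A_j\preceq Crn\,I .
\end{equation}
Fix such an $\cA_1$, and extend the remaining measurements to an infinite sequence. Constants may depend on $\eps$.

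\emph{Claim.} Let $\lambda\ge1$, and let $E$ be determined by the measurements drawn so far, with $|E|_\circ\le1$. There is a stopping time, of conditional expectation at most $Crn/\sqrt\lambda$, such that after this many further draws
\[
E=\cA^*y+W+E',\qquad\|y\|_{\ell_2}^2\le\frac\lambda{rn},\qquad\|W\|_\infty\le\frac{\lambda^2}{\sqrt r},\qquad|E'|_\circ\le\frac18 .
\]
Here $W=W_\perp$, and $\cA$ consists of all measurements drawn.

The claim implies the proposition. Normalize $|E|_\circ=1$. For $i=0,1,\dots$, apply the claim with $\lambda=2^i\lambda_0$ to $8^i$ times the current remainder. The total number of draws has expectation at most $Crn/\sqrt{\lambda_0}$. For large $\lambda_0=\lambda_0(\eps,\gamma)$, it is at most $\eps rn/4$ with probability at least $1-\gamma$. The remainders tend to zero, and the series for $y$ and $W$ have norms at most $2\sqrt{\lambda_0/(rn)}$ and $2\lambda_0^2/\sqrt r$. We prove the claim in three steps.

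\emph{Step 1: a potential.} Put $\mu=rn/\lambda$ and $\rho=\lambda^2/\sqrt r$. For $W=W_\perp$ with $\|W\|_\infty<\rho$, let $\chi(W)=-\frac\lambda n\log\det(I-W^2/\rho^2)$. Define
\[
\Phi=\min_{y,W}\big\{|E-\cA^*y-W|_\circ^2+\mu\|y\|_{\ell_2}^2+\chi(W)\big\}\in[0,1].
\]
Let $(y,W)$ be the minimizer and $E'=E-\cA^*y-W$. We stop as soon as $|E'|_\circ\le1/8$. By optional stopping, it suffices to show that until then each draw lowers $\Phi$ by at least $c\sqrt\lambda/(rn)$ in conditional expectation.

Let $(\cdot,\cdot)_\circ$ be the inner product of $|\cdot|_\circ$, and define $Z$ by $\ip YZ=(Y,E')_\circ$ for all $Y$. Then $|Z|=|E'|_\circ\in(1/8,1]$. Optimality gives
\begin{equation}\label{eq:kkt}
\cA(Z)=\mu y,\qquad2Z_\perp=\nabla\chi(W)=\tfrac\lambda n\big[(\rho-W)^{-1}-(\rho+W)^{-1}\big].
\end{equation}
Set $R=\frac\lambda n[(\rho-W)^{-1}+(\rho+W)^{-1}]$ on $\ker X$, extended by zero. Stationarity under scaling of $(y,W)$ gives $\ip{\nabla\chi(W)}W\le2(E',E-E')_\circ\le1/2$. Also $\rho\tr R=2\lambda r_0/n+\ip{\nabla\chi(W)}W$. Hence
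\begin{equation}\label{eq:trR}
2\|Z_\perp\|_*\le\tr R\le3\sqrt r/\lambda .
\end{equation}

\emph{Step 2: the cost of a new measurement.} Define the quadratic form
\[
Q(Y)=\min_{v,\ V=V_\perp}\Big\{|Y-\cA^*v-V|_\circ^2+\mu\|v\|_{\ell_2}^2+\frac{2n}\lambda\tr(RVRV)\Big\}\le|Y|_\circ^2 .
\]
Then $Q(A)=x^TBx$ with $0\preceq B\preceq I$. We show that
\begin{equation}\label{eq:trB}
\tr B=\E Q(G)\le Crn/\lambda .
\end{equation}

Let $\Lambda=\{j\le m_1:\ip{A_j}R>\sqrt r\}$. By \eqref{eq:good} and \eqref{eq:trR}, we have $\sum_{j\le m_1}\ip{A_j}R\le Cr^{3/2}n/\lambda$. Thus
\[
\#\Lambda\le Crn/\lambda,\qquad\sum_{j\le m_1,\ j\notin\Lambda}\ip{A_j}R^2\le Cr^2n/\lambda .
\]
Let $v(Y)\in\R^{m_1}$ be the shortest vector such that $Y-\cA_1^*v(Y)$ annihilates $T$. It is linear in $Y$, and by \eqref{eq:good} the covariance of $v(G)$ is at most $(crn)^{-1}I$.

Let $G'$ be the $|\cdot|_\circ$-orthogonal projection of $G$ onto $\{Y:v(Y)_j=0\text{ for }j\in\Lambda\}$. Then $\E|G-G'|_\circ^2\le\#\Lambda$, and the covariance of $G'$ is dominated by that of $G$. In the definition of $Q(G)$ choose $v=v(G')$ and $V=G'-\cA_1^*v$. Then $\E\|v\|_{\ell_2}^2\le C$.

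We have $\E\tr(RGRG)\le2(\tr R)^2$ and $\tr(RA_jRA_j)=\ip{A_j}R^2$. Since $v$ vanishes on $\Lambda$, it follows that
\[
\E\tr(RVRV)\le4(\tr R)^2+\frac C{rn}\sum_{j\le m_1,\ j\notin\Lambda}\ip{A_j}R^2\le\frac{Cr}\lambda .
\]
These bounds prove \eqref{eq:trB}.

\emph{Step 3: the decrease.} Draw $A$, and let $(v,V)$ attain $Q(A)$. Put
\[
u=\ip AZ,\qquad p=\mu+Q(A),\qquad t=\frac u{p+nu^2/\lambda}.
\]
Give $A$ the coefficient $t$, and replace $(y,W)$ by $(y-tv,W-tV)$. Since $t^2p\le\lambda/(4n)$, the matrices $U_\pm=t(\rho\pm W)^{-1/2}V(\rho\pm W)^{-1/2}$ satisfy
\[
\|U_\pm\|_F^2\le t^2(n/\lambda)^2\tr(RVRV)\le1/8 .
\]
The inequality $-\log(1-a)\le a+a^2$ for $|a|\le1/2$ now gives
\[
\chi(W-tV)\le\chi(W)-t\ip{\nabla\chi(W)}V+t^2\,\frac{2n}\lambda\tr(RVRV).
\]
By \eqref{eq:kkt}, the terms of the objective that are linear in $t$ add up to $-2tu$. So $\Phi$ decreases by at least
\[
2tu-t^2p\ge\frac{u^2}{p+nu^2/\lambda}.
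\]

Let $q=u^2/|Z|^2$, so that $\E q=1$. By \eqref{eq:nuc}, \eqref{eq:trR} and Lemma~\ref{lem:mom}, we have $\E q^{3/2}\le\sqrt\kappa$ with $\kappa=Cr$. The decrease is at least
\[
\frac1{64}\cdot\frac{\min\{q,4\kappa\}}{p+4\kappa n/\lambda}.
\]
By \eqref{eq:trB} and Lemma~\ref{lem:mom}, the last denominator has mean at most $Crn/\lambda$ and variance at most $Crn^2/\lambda$. Lemma~\ref{lem:trunc} bounds the expected decrease from below by $c\sqrt\lambda/(rn)$, as required.
\end{proof}

\begin{lemma}\label{lem:cert}
Assume \eqref{eq:split}. Suppose that $\tau<1$ and $C_0$ depend only on $\eps$, and that for every fixed $\xi>0$, w.h.p.
\begin{equation}\label{eq:approx}
S=\cA_1^*y+W+E_0,\qquad\|y\|_{\ell_2}\le\frac{C_0}{\sqrt n},\qquad\|W\|_\infty\le\tau,\qquad|E_0|_\circ\le\xi\sqrt r
\end{equation}
for some $y$, $W=W_\perp$ and $E_0$. Then the conclusions of Theorem~\ref{th:main}(a) hold.
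\end{lemma}

\begin{proof}
Let $C$ be the constant of Proposition~\ref{prop:exact} for $\gamma/2$, and take $\xi=(1-\tau)/(2C)$. Apply the proposition to $E_0$ and to $E$. With probability at least $1-\gamma-o(1)$, we obtain the stated representation of $E$, and also
\[
S=\cA^*y'+W',\qquad\|y'\|_{\ell_2}\le C'/\sqrt n,\qquad W'=W'_\perp,\qquad\|W'\|_\infty\le(1+\tau)/2 .
\]
The error $D=X^\#-X'$ satisfies $\|\cA(D)\|_{\ell_2}\le2\eta$ and
\[
h_1(D)\le\|X+D\|_*-\|X\|_*\le2\|X'-X\|_* .
\]
Substituting the representation of $S$ gives
\[
\tfrac{1-\tau}2\|D_\perp\|_*\le2\|X'-X\|_*+2C'\eta/\sqrt n .
\]
Pairing $D$ with the representation of $E$ yields the stability bound. If $X'=X$ and $\eta=0$, then $D\in T\cap\ker\cA_1=\{0\}$. Since $\gamma$ is arbitrary, exact recovery holds w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For a closed convex cone $\mathcal C\subseteq\cH_n$, let
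\[
\omega(\mathcal C)=\E\max\{\ip GZ:Z\in\mathcal C,\ |Z|\le1\}.
\]
We use two Gaussian facts. By Gordon's theorem \cite{CRPW}, with probability at least $1-e^{-t^2/2}$,
\[
\|\cG(Z)\|_{\ell_2}\ge(\sqrt{m-1}-\omega(\mathcal C)-t)\,|Z|\qquad\text{for all }Z\in\mathcal C .
\]
By \cite[Theorem I]{ALMT}, if $(\omega(\mathcal C)^2-m)/n\to\infty$, then w.h.p.\ $\ker\cG$ contains a nonzero element of $\mathcal C$.

(a) Let $m_1=\lceil(1+\eps/2)\delta\rceil$, so that \eqref{eq:split} holds. By Lemma~\ref{lem:width} we can fix $\tau\in[1/2,1)$ with $\omega(\{h_\tau\le0\})^2\le(1+\eps/4)\delta$ for large $n$. We claim that for fixed $\xi>0$, w.h.p.
\begin{equation}\label{eq:supp}
-h_\tau(Z)\le\xi\sqrt r\,|Z|+\frac{C_0}{\sqrt n}\|\cA_1(Z)\|_{\ell_2}\qquad\text{for all }Z .
\end{equation}
This is trivial unless $\cZ(\tau,\xi\sqrt r)$ is strictly feasible. Every element of this set has $|Z|\ge\xi$. Gordon's theorem with $m_1$ rows and Proposition~\ref{prop:comp} therefore give $\sigma(\cA_1)\ge c(\eps)\xi^2$ w.h.p.

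If $-h_\tau(Z)>\xi\sqrt r\,|Z|$, rescale $Z$ so that $-h_\tau(Z)=\xi\sqrt r$. Then $Z\in\cZ(\tau,\xi\sqrt r)$, and $\|\cA_1(Z)\|_{\ell_2}^2\ge c\xi^2m_1\ge cn\,h_\tau(Z)^2$. This proves \eqref{eq:supp}.

Inequality \eqref{eq:supp} bounds $\ip S\cdot$ by a sum of three seminorms. Hence $S$ lies in the sum of their dual balls, which is \eqref{eq:approx}. Lemma~\ref{lem:cert} completes the proof of (a).

(b) Let $E$ minimize $|\cdot|_\circ$ on $\partial$, and put $\varrho=|E|_\circ>0$. By the minimax theorem, $\varrho=\max_{|Z|\le1}(-h_1(Z))$. Let $Z_1$ attain this maximum, and set $\theta=\eps/4$.

The cone $\mathcal C=\{Z:h_1(Z)+\theta\varrho|Z|\le0\}$ contains $(1-\theta)Z+\theta Z_1$ whenever $|Z|\le1$ and $h_1(Z)\le0$. By Lemma~\ref{lem:width},
\[
\omega(\mathcal C)^2\ge(1-\theta)^2\delta-o(rn)\ge m+\eps rn/3 .
\]
Thus $\sigma(\cG)=0$ w.h.p.\ for the set $\cZ(1,\theta\varrho)$. By Proposition~\ref{prop:comp}, for every fixed $L$ there is w.h.p.\ a matrix $Z$ with
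\begin{equation}\label{eq:desc}
h_1(Z)\le-\theta\varrho,\qquad\|\cA(Z)\|_{\ell_2}\le\sqrt{rn}/L .
\end{equation}
For $t=L\eta/\sqrt{rn}$, the matrix $X+tZ$ is feasible in \eqref{eq:nnm}. So for small $\eta$, the error $D=X^\#-X$ satisfies
\[
\varrho|D|\ge-\ip ED\ge\|X\|_*-\|X^\#\|_*\ge t\theta\varrho/2 .
\]
This gives the first inequality of (b).

Since $h_1(D)\le0$, we have $\|D\|_*\le3\sqrt r\|D\|_F$ by \eqref{eq:nuc}. Pairing $D$ with $\frac1m\sum_jA_j$ and using \eqref{eq:cov} gives $|\tr D|\le\eta/\sqrt m+C\|D\|_F$. Hence $t\theta/2\le|D|\le\eta/\sqrt m+C'\|D\|_F$. The second inequality follows for large $L$.

(c) Testing with $Z=P_-/r_--P_+/r_+$ shows $\varrho\ge\sqrt{2\eps r}$. Let $\Gamma_{ij}=x_i^Tx_j/n^2$. The vectors $x_j\in\R^{n^2}$ are independent and isotropic with $\|x_j\|_{\ell_2}=n$. So \cite[Theorem 5.62]{Ve} gives
\[
\E\|\Gamma-I\|_\infty\le C\Big(\log m\cdot\E\max_i\sum_{j\ne i}\Gamma_{ij}^2\Big)^{1/2}.
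\]
Given $x_i$, the terms of the inner sum are independent with mean $n^{-2}$. Therefore
\[
\E\max_i\sum_{j\ne i}\Gamma_{ij}^2\le\frac m{n^2}+m(\E\Gamma_{12}^4)^{1/2}\le Cm\,(\E|w^*w'|^8)^{1/2}.
\]
By hypothesis, $\Gamma\succeq I/4$ w.h.p., that is, $|\cA^*y|_\circ\ge n\|y\|_{\ell_2}/2$ for all $y$.

If $X$ solved the noiseless problem, there would be a vector $y$ with $\cA^*y\in\partial$. Then $|\cA^*y|_\circ\le\sqrt n$, so $\|y\|_{\ell_2}\le2/\sqrt n$. For $Z$ as in \eqref{eq:desc} we would get
\[
-\theta\sqrt{2\eps r}\ge h_1(Z)\ge y^T\cA(Z)\ge-2\sqrt r/L,
\]
which is false for large $L$.
\end{proof}

\subsection{Proof of Theorem \ref{th:stab}}

About one stabilizer state in $2r$ is orthogonal to the code, and these states alone provide a certificate.

We use two standard consequences of Clifford symmetry. For a Hermitian Pauli operator $g\ne\pm I$, we have $\Prob(gw=-w)=1/(2(n+1))$. Conditionally on this event, $w$ is a uniformly random stabilizer state of the $n/2$-dimensional eigenspace, and so forms a 3-design there \cite{KG}.

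\begin{proof}[Proof of Theorem \ref{th:stab}]
Let $\mathcal S$ be the stabilizer group of the code, of order $k=n/r$. Let $N$ count the $g\in\mathcal S$ with $gw=-w$. Then
\[
\E N=\frac{k-1}{2(n+1)},\qquad\E N(N-1)=\frac{k-2}{n+2}\,\E N\le\frac{\E N}r .
\]
Hence $\Prob(N\ge1)=(1+o(1))\E N=(1+o(1))/(2r)$. If $N\ge1$, then $w\in\ker X$.

Let $a=\sqrt{r_0}\,w$, conditioned on $N\ge1$. After a Clifford transformation, the code is $e_0\otimes\C^r\subset\C^k\otimes\C^r$. The law of $aa^*$ is invariant under $\mathcal S$, under the Pauli operators of the second factor, and under the $\mathbb F_2$-linear permutations of the basis of the first factor. Together these act irreducibly on $\ker X$, so $\E aa^*=P_0$.

Consider the mixture obtained by choosing $g\in\mathcal S\setminus\{I\}$ uniformly and conditioning on $gw=-w$. It has density $N/\E N$ with respect to the uniform law. So for large $n$, the law conditioned on $N\ge1$ has density at most $2$ with respect to this mixture. In particular $\E|a^*z|^6\le C$ for unit vectors $z$.

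Let $B=B_\perp$. In the mixture, given $g$, the variable $a^*Ba$ has mean $\frac{r_0}n\tr(B(I-g))$ and variance at most $4\|B\|_F^2$. Orthogonality of the Pauli operators gives
\[
\frac1{k-1}\sum_{g\in\mathcal S\setminus\{I\}}\tr(Bg)^2\le2r\|B\|_F^2 .
\]
Hence $\Var(a^*Ba)\le Cr\|B\|_F^2$. Since $r=o(n)$, Lemma~\ref{lem:edge} applies to $a$ in $\ker X$, with $\nu=Cr$ and $\kappa=C$.

Let $m_1=\lceil(2+\eps/2)rn\rceil$, so that \eqref{eq:split} holds. W.h.p.\ at least $\ell=\lceil(1+\eps/8)n\rceil$ of the first $m_1$ samples have $N\ge1$. Let $Y$ be $1/n$ times the sum of the first $\ell$ corresponding matrices $A_j$. Lemma~\ref{lem:edge} gives $Y\succeq cP_0$ w.h.p. After adding independent copies of $a$, estimate \eqref{eq:cov} gives $Y\preceq CP_0$ w.h.p. Now write
\[
S=I-P_0=-Y/C+(Y/C-P_0)+I .
\]
Since $|I|_\circ\le1=o(\sqrt r)$, this is \eqref{eq:approx} with $\tau=1-c/C$ and $E_0=I$. Lemma~\ref{lem:cert}, which does not use \eqref{eq:L}, finishes the proof.
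\end{proof}

\appendix
\section{}

\subsection{A truncation inequality}

\begin{lemma}\label{lem:trunc}
Let $p>0$ and $q\ge0$ be random variables with $\E q=1$ and $\E q^{3/2}\le\sqrt\kappa$. Then $\tilde q=\min\{q,4\kappa\}$ satisfies $\E\tilde q^2\le4\kappa$ and
\[
\E\frac{\tilde q}p\ge\frac1{4\big(\E p+2\sqrt{\kappa\Var p}\,\big)} .
\]
\end{lemma}

\begin{proof}
We have $\tilde q^2\le4\kappa q$ and $q-\tilde q\le q^{3/2}/(2\sqrt\kappa)$. Thus $\E\tilde q^2\le4\kappa$ and $\E\tilde q\ge1/2$. The Cauchy--Schwarz inequality gives both $\E(\tilde q/p)\ge(\E\tilde q)^2/\E(\tilde qp)$ and $\E(\tilde qp)\le\E p+2\sqrt{\kappa\Var p}$.
\end{proof}

\subsection{The smallest eigenvalue of a sample covariance matrix}

We use the barrier method \cite{BSS}, in the random setting of \cite{SV,CT} and with the potential of \cite{ALO}.

\begin{lemma}\label{lem:edge}
Let $a$ be a random vector in $\R^d$ or $\C^d$, where $d\to\infty$, with $\E aa^*=I$. Suppose that
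\[
\Var(a^*Ba)\le\nu\|B\|_F^2,\qquad\E|a^*z|^3\le\sqrt\kappa
\]
for all self-adjoint $B$ and unit vectors $z$, where $\nu+\kappa=o(d)$ and $\nu\kappa\le Ld$. Then for fixed $\eps>0$, w.h.p.\ $k\ge(1+\eps)d$ independent copies satisfy $\sum_{j\le k}a_ja_j^*\succeq c(\eps,L)\,d\,I$.
\end{lemma}

\begin{proof}
Let $M_0$ be the sum of the first $\lceil(1+\eps/2)d\rceil$ terms. The Marchenko--Pastur law holds for independent isotropic vectors whenever $\Var(a^*Ba)=o(d^2)$ for $\|B\|_\infty\le1$ \cite{BZ}. So there is $\theta=\theta(\eps)\in(0,1)$ such that w.h.p.\ only $k_0=o(d)$ eigenvalues of $M_0$ are below $2\theta d$.

Fix $t\in(0,\theta)$ and define
\[
\Psi(M)=\max_{\ell<\lambda_{\min}(M)}\big\{\ell-t^2d\,\tr(M-\ell)^{-1}\big\}\le\lambda_{\min}(M).
\]
The choice $\ell=-t^2d$ gives $\Psi(M_0)\ge-2t^2d/\theta$ for large $d$.

Suppose that $M\succeq M_0$ and $\lambda_{\min}(M)\le\theta d$, and let $N=(M-\ell)^{-1}$ at the maximizer. Then $t^2d\tr N^2=1$, and hence
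\[
\tr N\le\sqrt{k_0/(t^2d)}+1/\theta\le2/\theta .
\]
Keep $\ell$ fixed and apply the Sherman--Morrison formula. This gives
\[
\Psi(M+aa^*)-\Psi(M)\ge q/p,\qquad q=t^2d\,a^*N^2a,\qquad p=1+a^*Na .
\]
Here $\E q=1$, and $\E q^{3/2}\le\sqrt\kappa$ by Jensen's inequality. Also $\E p\le3/t$ and $\kappa\Var p\le L/t^2$. By Lemma~\ref{lem:trunc}, $\tilde q/p$ has mean at least $c(L)t$ and second moment at most $4\kappa=o(d)$.

Add $\lceil\eps d/3\rceil$ further terms, and apply Chebyshev's inequality to the martingale of centred increments $\tilde q/p$. W.h.p., either $\lambda_{\min}$ exceeds $\theta d$ at some step, or the final potential is at least
\[
-2t^2d/\theta+c(L)\,t\eps d/3-o(d).
\]
For small $t$ this is at least $c(\eps,L)\,d$.
\end{proof}

\subsection{The Gaussian width of the descent cone}

\begin{lemma}\label{lem:width}
For $\tau\in[1/2,1]$, let $\omega_\tau=\omega(\{h_\tau\le0\})$. Then
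\[
\omega_1^2\ge\delta-o(rn),\qquad\omega_\tau^2\le\delta+C(1-\tau)rn+o(rn).
\]
\end{lemma}

\begin{proof}
We have $|Y|_\circ^2=\min_u(\|Y-uI\|_F^2+u^2)$. By conic duality, $\omega_\tau$ is therefore the expectation of
\[
\min\Big(\big\|G_0-\sqrt{r_0}\,\big(t(S+W)+uI\big)\big\|_F^2+\big(\sqrt{r_0}\,u+g_0\big)^2\Big)^{1/2},
\]
where the minimum is over $t\ge0$, $u\in\R$ and $W=W_\perp$ with $\|W\|_\infty\le\tau$.

Replace $g_0$ and the components of $G_0$ along $P_\pm$ by zero. Replace the length of the rest of $G_0-(G_0)_\perp$ by $\sqrt d$. This changes the minimum by $O(1)$ in expectation.

After minimizing over $W$, the block $(G_0)_\perp$ contributes $r_0$ times the $L^2$ norm of the distance to $[u-\tau t,u+\tau t]$, taken under the spectral measure of $(G_0)_\perp/\sqrt{r_0}$. The quadratic Wasserstein distance from this measure to the semicircle law has second moment $O(\log(2r_0)/r_0^2)$ \cite{Da}. Hence $\omega_\tau=\sqrt{\psi_\tau}+O(\sqrt{\log n})$, where
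\[
\psi_\tau=d+\min_{t\ge0,\,u}\Big\{r_0\big[r_+(t+u)^2+r_-(t-u)^2+u^2\big]+r_0^2\big[J(\tau t+u)+J(\tau t-u)\big]\Big\}.
\]
The minimum of $ka^2+r_0J(a)$ over $a\in\R$ is attained in $[0,2]$. Dropping $u^2$ and minimizing over $t+u$ and $t-u$ separately thus gives $\psi_1\ge\delta$. Choosing $\tau t\pm u$ to be the minimizers in $\phi(r_\pm)$ gives $\psi_\tau\le\delta+C(1-\tau)rn+n$.
\end{proof}

\end{document}
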